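\documentclass[a4paper,11pt]{article}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\cov}{\mathrm{cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{Smooth S-functionals of scatter nearly have the joint independence property in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A robust scatter matrix need not be diagonal when the components of a random vector are independent but skewed, and so substituting it for the covariance matrix can bias a multivariate method. We determine the order of the worst possible effect for the classical S-functionals with a twice continuously differentiable loss and a nonincreasing weight that vanishes beyond a cutoff, such as the biweight. In dimension $p$, with nominal breakdown point $b\le 1/2$, the pseudo-correlations of mutually independent components are at most $Cb/p$, where $C$ depends only on the loss. The bound holds at every distribution at which the functional exists, with no moment, symmetry or density assumption, and its order is attained for large $p$. The upper bound extends to MM- and constrained M-functionals, to independent blocks of bounded size and to partial correlations. It gives distribution-free bias bounds for whitening in independent components analysis, for observational regression and for graphical models. Monotone M-functionals obey a similar bound with a factor measuring the variability of their weights. In contrast, the worst case does not tend to zero with $p$ for the Cauchy M-functional, or for the MCD and MVE with any fixed coverage between $1/2$ and $1$. All results concern population functionals.\\

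\noindent\textbf{Keywords}: Graphical model; Independence property; Independent components analysis; Observational regression; S-functional; Symmetrization.
\end{abstract}

\section{Introduction}\label{sec:intro}

Two independent random variables with finite variances have covariance zero. Much of multivariate analysis rests on this fact. It is the reason why whitening reduces independent components analysis to the search for a rotation, why a regression slope can be read from the joint covariance matrix of regressors and responses, and why missing edges in a linear graphical model appear as zeros of the precision matrix. Because the covariance matrix is easily upset by outliers, it is often replaced in these methods by a robust affine equivariant scatter matrix $V$.

Following an observation of \citet{OSE06}, \citet{NT15} showed that this replacement can change the quantity being estimated. When the components of $x=(x_1,\ldots,x_p)^T$ are independent but skewed, the pseudo-correlations
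\[
\rho_{jk}=V_{jk}/(V_{jj}V_{kk})^{1/2}
\]
of the usual robust scatter matrices need not vanish, and all three methods become biased. They recommend symmetrization, that is, applying $V$ to the difference of two independent copies of $x$ \citep{Du98,STO07,RVC09}. This restores the zeros exactly, but at a price. The estimate is computed from all pairwise differences or from a selection of them \citep{DN24}, and a small fraction of bad observations spoils almost twice that fraction of the differences.

To judge when this price is worth paying, one needs to know how wrong the ordinary plug-in method can be. The examples of \citet{NT15} for robust scatter matrices have at most five dimensions. In this paper we show that for smooth high breakdown point functionals a large pseudo-correlation is possible only in low dimensions. If $V$ is an S-functional with a smooth loss such as the biweight and with nominal breakdown point $b\le1/2$, then
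\[
\max_{j\ne k}|\rho_{jk}|\le Cb/p
\]
at \emph{every} distribution with independent components at which $V$ exists. The constant depends only on the loss, and the order $b/p$ is attained for large $p$. This is not a general effect of dimension: the Cauchy M-functional, the minimum covariance determinant (MCD) and the minimum volume ellipsoid (MVE) can have pseudo-correlations bounded away from zero however large $p$ is.

The closest earlier results say that robust scatter estimates resemble the covariance matrix in high dimensions when the Mahalanobis distances concentrate, so that the weights are almost constant. \citet{Ro96} pointed this out for S-estimates at the normal model. For M-estimates with known center it is proved by \citet{CPS14} under independence and moment conditions, and by \citet{RKN23} under tail and concentration conditions. The formula of \citet{NT15} for a covariance matrix weighted by fourth powers of distances also decays with $p$ when sixth moments are bounded. In our setting the distances need not concentrate and there may be no covariance matrix to compare with. We use instead the optimality that defines the functional. It forces an independent component to have a main cluster whose width is small relative to the rejection radius, and it prevents the fit from exploiting any other cluster. We are not aware of an earlier bound for these functionals that is uniform over all distributions. Other properties of the covariance matrix are more rigid: \citet{Vi18} shows that additivity characterizes it under a continuity condition.

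Section~\ref{sec:scatter} defines the functionals, and Section~\ref{sec:indep} gives the bounds and the counterexamples. Sections~\ref{sec:ica} to~\ref{sec:graph} treat the three plug-in methods. All proofs are in the appendix.

\section{Scatter functionals and pseudo-correlations}\label{sec:scatter}

For a $p$-vector $\mu$ and a positive definite matrix $V$, write $d^2=(x-\mu)^TV^{-1}(x-\mu)$. The Euclidean, spectral and Frobenius norms are denoted by $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. It is convenient to write a bounded loss as $1-K(d^2)$.

\begin{definition}\label{def:kernel}
A kernel is a convex, twice continuously differentiable function $K$ on $[0,\infty)$ with $K(0)=1$, $K>0$ on $[0,1)$ and $K=0$ on $[1,\infty)$. Its weight function is $w=-K'$.
\end{definition}

Convexity means that the weight is nonincreasing. Placing the cutoff at $1$ only rescales $V$. The standard example is Tukey's biweight, $K(s)=(1-s)_+^3$.

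\begin{definition}\label{def:fit}
Let $0<b\le1/2$, and suppose that no single point has probability $1-b$ or more. A pair $(\mu,V)$ is a $K$-fit of level $b$ if $E K(d^2)\ge1-b$ and no pair with the same determinant gives a larger value of $EK(d^2)$.
\end{definition}

This covers three familiar families. The S-functional \citep{Da87,Lo89} minimizes $\det V$ subject to $EK(d^2)\ge1-b$, and $b$ is its nominal breakdown point. Every solution is a $K$-fit with $EK(d^2)=1-b$, since a pair satisfying the constraint strictly could be shrunk. An atom of probability $1-b$ or more would allow $\det V\to0$, so the existence of a solution excludes it. The constrained M-functional \citep{KT96} minimizes a positive combination of $E\{1-K(d^2)\}$ and $\log\det V$ under the same constraint. The MM-functional \citep{TT00} maximizes the expectation of a second, larger kernel at the determinant of an S-functional. Their solutions are also fits of level $b$, after rescaling the cutoff. We never assume that a solution is unique.

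\begin{definition}\label{def:M}
Let $w$ be positive, nonincreasing and locally Lipschitz, and suppose that for some $\tau\ge0$, $\kappa>0$ and $\Lambda\ge1$,
\begin{equation}\label{eq:Mclass}
\kappa/\Lambda\le(\tau+s)w(s)\le\kappa,\qquad |w'(s)|\le\Lambda w(s)/(\tau+s).
\end{equation}
Let $w_1=w$ or $w_1=w^{1/2}$. A pair $(\mu,V)$, with $P(x=\mu)=0$ if $\tau=0$, is a monotone M-fit if
\[
E\{w_1(d^2)(x-\mu)\}=0,\qquad E\{w(d^2)(x-\mu)(x-\mu)^T\}=cV\quad\mbox{for some } c>0.
\]
We put $D=E\{w(d^2)^2\}/\{Ew(d^2)\}^2$, with $D=\infty$ if the numerator is infinite.
\end{definition}

These are M-functionals in the sense of \citet{Ma76}. The $t_\nu$ functional \citep{KT91} has $w_1(s)=w(s)=(\nu+p)/(\nu+s)$, $c=1$ and $\Lambda=1$, and $\nu=1$ is the Cauchy case. Huber's weight $\min(1,\tau/s)$ has $\Lambda=2$ for every cutoff $\tau$. The shape matrix of \citet{Ty87}, with the location of \citet{HR02}, has $\tau=0$ and $\Lambda=1$.

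For subvectors $u$ and $v$ of $x$, the largest canonical pseudo-correlation is
\[
\rho(u,v)=\|V_{uu}^{-1/2}V_{uv}V_{vv}^{-1/2}\|.
\]
If $x=(u,v,z)$, the partial version $\rho(u,v\mid z)$ is defined in the same way from the blocks $V_{uv\cdot z}=V_{uv}-V_{uz}V_{zz}^{-1}V_{zv}$, $V_{uu\cdot z}$ and $V_{vv\cdot z}$. Finally, $\Gamma=(\rho_{jk})$ denotes the pseudo-correlation matrix.

\section{Independence}\label{sec:indep}

\subsection{High breakdown point functionals}

In the terminology of \citet{NT15}, $V$ has the joint independence property if $\Gamma=I$ whenever the components are mutually independent. It has the block independence property if $\rho(u,v)=0$ whenever $u$ and $v$ belong to a partition of $x$ into mutually independent blocks. Our main result gives approximate versions of both.

\begin{theorem}\label{thm:S}
Let $(\mu,V)$ be a $K$-fit of level $b\le1/2$ for a $p$-variate random vector $x$, and put $\varepsilon=b/p$. For each $q$ there is a constant $C$, depending only on $K$ and $q$, such that the following hold.
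\begin{enumerate}
\item If $x=(u,z)$ with $u$ and $z$ independent and $\dim u\le q$, then
\[
\rho(u,z)\le C\varepsilon^{1/2}.
\]
\item If $x=(u,v,z)$ with $u$, $v$ and $z$ mutually independent and $\dim u,\dim v\le q$, then
\[
\rho(u,v)\le C\varepsilon\qquad\mbox{and}\qquad\rho(u,v\mid z)\le C\varepsilon .
\]
\end{enumerate}
\end{theorem}

Nothing else is assumed about the blocks. In particular, the components of $z$ may depend on each other in any way, and in part 2 the block $z$ may be empty.

\begin{corollary}\label{cor:entries}
If $x$ has mutually independent components and $(\mu,V)$ is a $K$-fit of level $b$, then all entries of $\Gamma-I$ are at most $Cb/p$ in absolute value, and so $\|\Gamma-I\|_F\le Cb$. The same holds for $\Gamma^{-1}-I$ when $b/p\le c$. Here $C$ and $c>0$ depend only on $K$.
\end{corollary}

\subsection{Monotone M-functionals}

A monotone M-functional can place most of its weight on a central group of small probability. The quantity $D$ measures this effect.

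\begin{theorem}\label{thm:M}
Both conclusions of Theorem~\ref{thm:S} hold for every monotone M-fit, with $\varepsilon=D/p$. If $w_1=w$, the constant depends only on $\Lambda$ and $q$. If $w_1=w^{1/2}$, it also depends on an upper bound for $D$. For the $t_\nu$ functional one may alternatively take $\varepsilon=1/\nu$.
\end{theorem}

Mild conditions keep $D$ bounded. The next result covers, for example, the $\chi^2_1$ components used in the simulations of \citet{NT15}.

\begin{corollary}\label{cor:D}
Suppose that the components of $x$ are mutually independent, have unit variances and satisfy $\sup_aP(|x_j-a|\le t)\le Mt^\alpha$ for all $t>0$, where $M,\alpha>0$. Then every monotone M-fit has $|\rho_{jk}|\le C/p$ for $j\ne k$, where $C$ depends only on $\Lambda$, $M$ and $\alpha$.
\end{corollary}

\subsection{Counterexamples}

The first example shows that the rate in Corollary~\ref{cor:entries} is correct for every kernel.

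\begin{theorem}\label{thm:sharp}
For every kernel $K$ there is a $c>0$ with the following property. For each $0<b\le1/2$ and all sufficiently large $p$, there is a $p$-vector with independent, identically distributed, three-valued components at which the S-functional exists and every solution has
\[
\rho_{jk}\le-cb/p\qquad\mbox{for all } j\ne k .
\]
\end{theorem}

In this example $\|\Gamma-I\|$ does not tend to zero, so the small errors can add up along one direction. The example also shows that the other powers of $p$ in Theorem~\ref{thm:S} cannot be improved. Indeed, $\|\Gamma\|$ is bounded, the squared canonical pseudo-correlation between $x_1$ and the other components is at least $\sum_{k>1}\rho_{1k}^2/\|\Gamma\|$, and $\|\Gamma^{-1}-I\|_F\ge\|\Gamma-I\|_F/\|\Gamma\|$.

Next we show that the factor $D$ cannot be dropped from Theorem~\ref{thm:M}, and that Theorem~\ref{thm:S} does not extend to hard trimming. For a law $P$ and a coverage $h$, the MVE scatter is the matrix of a smallest ellipsoid with probability at least $h$. The MCD scatter is a covariance matrix of smallest determinant among probability laws $G\le P/h$ \citep{Ro85}.

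\begin{theorem}\label{thm:fail}
Let $V$ be the $t_\nu$ functional with fixed $\nu\ge1$, or the MCD or MVE with fixed coverage $h\in(1/2,1)$. There is a $c>0$ such that, for every $p\ge3$, some $p$-vector with mutually independent components has $V$ nonsingular and $|\rho_{12}|\ge c$, for every solution $V$.
\end{theorem}

Thus in high dimensions the worst case of the biweight S-functional with breakdown point $1/2$ is better than that of the Cauchy M-functional.

\section{Independent components analysis}\label{sec:ica}

Let $x=As$, where $A$ is nonsingular and $s$ has mutually independent components. Many algorithms whiten $x$ and then search only among the unmixing matrices $OV^{-1/2}$ with $O$ orthogonal. \citet{NT15} point out that for an unsymmetrized $V$ this family may contain no correct unmixing matrix. The next result shows that it contains a nearly correct one. Accuracy is measured by the minimum distance index of \citet{INOO10}, $MD(G)=(p-1)^{-1/2}\inf_Q\|QG-I\|_F\in[0,1]$, where $Q$ ranges over the matrices with exactly one nonzero entry in each row and column.

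\begin{corollary}\label{cor:ica}
Let $(\mu,V)$ be a $K$-fit of level $b$ for $x=As$, and fix the scales of the sources so that $A^{-1}VA^{-T}$ has unit diagonal. Then for some orthogonal $O$,
\[
MD(OV^{-1/2}A)\le Cb/\sqrt p,
\]
where $C$ depends only on $K$.
\end{corollary}

This concerns the whitening step. It does not justify unsymmetrized matrices in the two-scatter method of \citet{OSE06}, whose accuracy also depends on eigenvalue gaps that may shrink with $p$.

\section{Observational regression}\label{sec:reg}

Let $y=\alpha+\mathcal{B}^Tx+\epsilon$, where the $q$-variate error $\epsilon$ is independent of the regressors $x$, and let $p$ be the dimension of $(x,y)$. The plug-in slope is $\mathcal{B}_V=V_{xx}^{-1}V_{xy}$. It can differ from $\mathcal{B}$ when both the errors and the regressors are skewed.

\begin{corollary}\label{cor:reg}
Let $(\mu,V)$ be a $K$-fit of level $b$ for $(x,y)$. There are $C,c>0$, depending only on $K$ and $q$, such that if $b/p\le c$ then
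\[
\|V_{xx}^{1/2}(\mathcal{B}_V-\mathcal{B})V_{yy\cdot x}^{-1/2}\|\le C(b/p)^{1/2}.
\]
If in addition $x_j$ is independent of the other regressors, then the $j$th row of $(\mathcal{B}_V-\mathcal{B})V_{yy\cdot x}^{-1/2}$ has length at most $CV_{jj}^{-1/2}b/p$.
\end{corollary}

The first bound is for the whole slope matrix. The total standardized bias therefore tends to zero as the number of regressors grows, uniformly over the distributions of the regressors and the errors.

\section{Graphical models}\label{sec:graph}

\citet{NT15} consider two variables $(u,v)^T=Az+(\epsilon_u,\epsilon_v)^T$, with $z$, $\epsilon_u$ and $\epsilon_v$ mutually independent. Adding linear functions of $z$ does not alter a partial pseudo-correlation given $z$. Hence Theorem~\ref{thm:S} gives $\rho(u,v\mid z)\le Cb/p$ in this model. There is a corresponding bound for a whole graph.

\begin{corollary}\label{cor:graph}
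Let $x=Bx+\epsilon$ be a linear structural equation model on a directed acyclic graph, with mutually independent errors, and let $(\mu,V)$ be a $K$-fit of level $b$. Suppose that vertices $j$ and $k$ are not adjacent, have no common child, and have $n_j$ and $n_k$ children. Then the partial pseudo-correlation of $x_j$ and $x_k$ given all other variables is at most
\[
Cb\{(1+n_j)(1+n_k)\}^{1/2}/p
\]
in absolute value, where $C$ depends only on $K$.
\end{corollary}

The bound involves neither the edge coefficients nor the error distributions.

\section{Discussion}\label{sec:disc}

The need for symmetrization depends on both the dimension and the functional. For smooth S-, MM- and constrained M-functionals, skewness produces pseudo-correlations of order at most $1/p$, whatever the distribution. For monotone M-functionals this is so as long as $D$ is bounded. For the MCD and MVE there is no such guarantee.

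Comparing a bias of order $1/p$ with a sampling error of order $n^{-1/2}$ suggests that symmetrizing a smooth S-estimate matters for an individual correlation only when $n$ is at least of order $p^2$. We have not proved this, since it needs a sampling theory in which $p$ grows with $n$. Our constants are not optimized, so the results give no numerical guarantee in small dimensions. They also require $u$ and $v$ to be independent of the remaining variables, and not merely of each other. Finally, they concern the bias at the model. The bias caused by contamination is a separate matter, and for S-estimates it can be large in high dimensions \citep{Ro96}.

\section*{Appendix: Proofs}

We write $a\lesssim a'$ if $a\le Ca'$, with $C$ depending only on the quantities permitted in the statement being proved, and $a\asymp a'$ if the reverse also holds. Also $E(X;\cA)=E(X1_{\cA})$. Both kinds of fit are affine equivariant, and canonical pseudo-correlations are unchanged by nonsingular affine maps of the separate blocks. Since they never exceed $1$, in Theorems~\ref{thm:S} and~\ref{thm:M} we may assume that $\varepsilon$ is below any fixed positive constant.

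When $x=(u,z)$, we can transform the two blocks so that $\mu_z=0$, $V_{zz}=I$ and $V_{uu\cdot z}=I$. With $B=V_{uz}$ we then have $\det V=1$, $V_{uu}=I+BB^T$, $\rho(u,z)\le\|B\|$ and
\begin{equation}\label{eq:coord}
d^2=r+|e|^2,\qquad r=|z|^2,\qquad e=u-\ell,\qquad \ell=\mu_u+Bz .
\end{equation}
The origin of $u$ is still free. We call these the regression coordinates.

\subsection*{Proof of Theorem~\ref{thm:S}}

Let $L=\max K''$. Convexity and the identity $w(s)^2=2\int_s^\infty wK''$ give
\begin{equation}\label{eq:K}
K\le w,\qquad \max\{sw(s),\min(s,1)\}\le1-K(s),\qquad w(s)^2\le2K(s)\sup_{t\ge s}K''(t).
\end{equation}
In particular $w^2\le2LK$, and $w(s)^2/K(s)\to0$ as $s\uparrow1$. Differentiating $EK(d^2)$ at a maximum with fixed determinant gives
\begin{equation}\label{eq:stat}
E\{w(d^2)(x-\mu)\}=0,\qquad E\{w(d^2)(x-\mu)(x-\mu)^T\}=\sigma^2V .
\end{equation}
Here $p\sigma^2=E\{w(d^2)d^2\}\le b$. Also $\sigma>0$, since otherwise $P(x=\mu)\ge1-b$. Put $W=Ew(d^2)$, so that $1/2\le W\le w(0)$. Part 1 of the theorem is contained in the following lemma.

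\begin{lemma}\label{lem:one}
Let $x=(u,z)$ be as in part 1, with $b/p$ sufficiently small and $V_{uu}=I$. Then $\rho(u,z)\lesssim\sigma$. Moreover, there is an event $\cA\supset\{|u-\mu_u|\le1\}$, determined by $u$ and with $P(\cA)>1/2$, such that $t_0=E(u\mid\cA)$ satisfies
\[
E(|u-t_0|^2;\cA)\lesssim\sigma^2,\qquad|\mu_u-t_0|\lesssim\sigma^2 .
\]
\end{lemma}

\begin{proof}
We may take $q=\dim u$. We work in the coordinates \eqref{eq:coord} and return to $V_{uu}=I$ at the end. Put
\[
\delta=E\{rw(r)\}/p,\qquad\gamma=E\{1-K(r)\},\qquad m=\gamma+1-2b .
\]
Then $0<(p-q)\sigma^2\le p\delta\le\gamma\le b$ and $\gamma\le m\le1$. Considering $b\le1/4$ and $b>1/4$ separately gives
\begin{equation}\label{eq:margin}
\gamma/m\le4b,\qquad\delta/m\le4b/p .
\end{equation}

\emph{Step 1: $u$ has a narrow cluster containing most of its mass.}
Let $\lambda=1/400$ and $a=\lambda^{-q/(p-q)}$, so that $a-1\lesssim1/p$. The squared distance $ar+\lambda|e|^2$ belongs to a pair with determinant $1$. Since
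$K(ar+\lambda|e|^2)\ge K(r+\lambda|e|^2)-(a-1)rw(r)$, optimality gives
\[
E\{K(r+\lambda|e|^2)-K(r+|e|^2)\}\lesssim\delta .
\]
The integrand is nonnegative. When $r\le3/4$ and $|e|\le5$, it is at least $K(r+\lambda|e|^2)-K(r+2\lambda|e|^2)\ge\lambda|e|^2w(7/8)$. With $J(t)=E(|u-t|^2;|u-t|\le5)$, independence therefore gives
\begin{equation}\label{eq:J}
E\{J(\ell);r\le3/4\}\lesssim\delta .
\end{equation}

The upper semicontinuous function $N(t)=P(|u-t|\le1)$ attains its maximum $N_*$ at some $t_*$. We have $1-b\le EK(d^2)\le E\{K(r)N(\ell)\}\le(1-\gamma)N_*$, and so
\[
N_*\ge(1-b)(1+\gamma)\ge(1+m)/2>1/2 .
\]
If $|t-t_*|>2$ then $N(t)\le1-N_*$. Hence $f=E\{K(r);|\ell-t_*|\le2\}$ satisfies $1/2\le N_*f+(1-N_*)(1-f)$, which implies $f\ge1/2$. Since $K(3/4)\le1/4$, the event $\{r\le3/4,\ |\ell-t_*|\le2\}$ has probability at least $1/4$. By \eqref{eq:J} there is a $t_1$ with $|t_1-t_*|\le2$ and $J(t_1)\lesssim\delta$.

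Let $\cA=\{|u-t_1|\le5\}$ and move the origin of $u$ to $E(u\mid\cA)$, which is within $\{2J(t_1)\}^{1/2}\le1$ of $t_1$. Then $\cA\supset\{|u|\le4\}$ and
\begin{equation}\label{eq:cluster}
\pi:=P(\cA)\ge(1+m)/2,\qquad E(u;\cA)=0,\qquad\eta:=E(|u|^2;\cA)\lesssim\delta .
\end{equation}

\emph{Step 2: comparison with the pair $(0,I)$.}
Fix a value of $r$, write $w_r=w(r)$, and put
\[
H_r(t)=EK(r+|u-t|^2),\qquad G_r(t)=K(r)-K(r+|t|^2).
\]
The function $G_r(t)$ is concave and nondecreasing in $|t|^2$, and
\begin{equation}\label{eq:G}
\tfrac12w_r\min(|t|^2,w_r/L)\le G_r(t)\le w_r|t|^2 .
\end{equation}
We claim that
\begin{equation}\label{eq:near}
H_r(0)-H_r(t)\ge G_r(t)/8-C\delta^2\qquad(|t|\le3).
\end{equation}
For such $t$ the left side equals $E\{G_r(u-t)-G_r(u);\cA\}$. Concavity gives $G_r(t)\le2G_r(u-t)+2G_r(u)$, so the left side is at least $G_r(t)/4-2w_r\eta$. This proves \eqref{eq:near} if $G_r(t)\ge16w_r\eta$ or $w_r\le76L\eta$.

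In the remaining case \eqref{eq:G} implies $|t|^2<32\eta$. With $s=|t|^2-2u^Tt$, Taylor's formula gives $G_r(u-t)-G_r(u)\ge w(r+|u|^2)s-Ls^2/2$. By \eqref{eq:cluster},
\begin{gather*}
E(s^2;\cA)\le36\eta|t|^2,\qquad E\{w(r+|u|^2);\cA\}\ge w_r/2-L\eta,\\
|E\{w(r+|u|^2)u;\cA\}|\le E\{\min(L|u|^2,w_r)|u|;\cA\}\le(Lw_r)^{1/2}\eta .
\end{gather*}
The left side of \eqref{eq:near} is thus at least
\[
(w_r/2-19L\eta)|t|^2-2(Lw_r)^{1/2}\eta|t|\ge w_r|t|^2/8-8L\eta^2,
\]
and the claim follows.

For $|t|>3$ we have $H_r(t)\le K(r)P(|u|>2)\le K(r)(1-\pi+\eta/4)$, whereas $H_r(0)\ge\pi K(r)-\eta w_r$. By \eqref{eq:margin}, $\eta/m$ is small. Hence $\eta w_r\le mK(r)/4$ when $K(r)\ge1/2$. For all $r$, the inequality $w^2\le2LK$ gives $\eta w_r\le mK(r)/4+2L\eta^2/m$. Therefore
\begin{equation}\label{eq:far}
H_r(0)-H_r(t)\ge mK(r)/2-C(\delta^2/m)1_{\{K(r)<1/2\}}\qquad(|t|>3).
\end{equation}
The pair $(0,I)$ has determinant $1$, so optimality and independence give $EH_r(\ell)\ge EH_r(0)$. Since $P\{K(r)<1/2\}\le2\gamma\le2m$, averaging \eqref{eq:near} and \eqref{eq:far} over $z$ yields
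\begin{equation}\label{eq:key}
E\{G_r(\ell);|\ell|\le3\}+mE\{K(r);|\ell|>3\}\lesssim\delta^2 .
\end{equation}

\emph{Step 3: $\delta\le8\sigma^2$.}
Let $\cG=\{4L(\eta+|\ell|^2)\le w_r\}$. On $\cG$,
\[
E\{w(d^2)\mid z\}\ge\pi w_r-L(\eta+|\ell|^2)\ge w_r/4 .
\]
Off $\cG$, either $w_r<8L\eta$ or $|\ell|^2>w_r/(8L)$, and so $w_r^2\lesssim\delta^2+G_r(\ell)$ by \eqref{eq:G}. We use this when $|\ell|\le3$, and $w_r^2\le2LK(r)$ otherwise. Then \eqref{eq:key} gives $E(w_r^2;\cG^c)\lesssim\delta^2/m$. Since $E(r^2;r<1)\le\gamma$, the Cauchy--Schwarz inequality and \eqref{eq:margin} give $E(rw_r;\cG^c)\lesssim\delta b^{1/2}$. This is at most $p\delta/2$ when $b/p$ is small. Consequently
\[
p\sigma^2\ge E\{w(d^2)r\}\ge E(rw_r;\cG)/4\ge p\delta/8 .
\]

\emph{Step 4: $\ell$ is small.}
First, for fixed $r$ and $|t|\le3$,
\begin{equation}\label{eq:conv}
|t|^2Ew(r+|u-t|^2)\lesssim G_r(t)+\delta^2 .
\end{equation}
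If $|t|^2\le w_r/L$, this follows from \eqref{eq:G}. Otherwise $w_r^2\le2LG_r(t)$. The event $|u|\le|t|/2$ then contributes at most $|t|^2w(r+|t|^2/4)\le4G_r(t)$. The rest of $\cA$ contributes at most $4w_r\eta\lesssim w_r^2+\delta^2$, and $\cA^c$ contributes nothing. This proves \eqref{eq:conv}. With \eqref{eq:key} it gives $E\{w(d^2)|\ell|^2;|\ell|\le3\}\lesssim\delta^2$.

Second, for any $\theta>0$ there is by \eqref{eq:K} a $k\in(0,1/2)$ such that $w^2\le\theta^2K$ wherever $K<k$. Splitting according to whether $K(r)\ge k$, and using \eqref{eq:key} and $P\{K(r)<k\}\le2\gamma$, we get
\[
E(w_r;|\ell|>3)\lesssim\frac{\delta^2}{km}+\theta\Big(\frac{\gamma\delta^2}{m}\Big)^{1/2}\le\Big(\frac{4b}{kp}+\theta\Big)\delta .
\]
Choose $\theta$, and then the bound on $b/p$, so that the left side is at most $\delta/32$. Now $|\ell|^2\le2(|\mu_u|^2+\|B\|_F^2)$ wherever $w(d^2)>0$. Hence, by \eqref{eq:stat},
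\[
W|\mu_u|^2+\sigma^2\|B\|_F^2=E\{w(d^2)|\ell|^2\}\le C\delta^2+\frac{\delta}{16}(|\mu_u|^2+\|B\|_F^2).
\]
By Step 3 the last term can be absorbed on the left. Thus $|\mu_u|\lesssim\delta\lesssim\sigma^2$ and $\|B\|_F\lesssim\sigma$. In particular $I\le V_{uu}\le2I$, and the set $\{(u-\mu_u)^TV_{uu}^{-1}(u-\mu_u)\le1\}$ lies in $\{|u|\le4\}\subset\cA$. Multiplying $u$ by $V_{uu}^{-1/2}$ completes the proof.
\end{proof}

For part 2, normalize $V_{uu}$, $V_{vv}$ and $V_{zz}$ to identity matrices and take $\mu_z=0$. Apply Lemma~\ref{lem:one} to $u$ against $(v,z)$ and to $v$ against $(u,z)$, and put the origins at the corresponding points $t_0$. Then $\tilde u=u1_{\cA_u}$ and $\tilde v=v1_{\cA_v}$ have mean zero, and
\[
E|\tilde u|^2+E|\tilde v|^2+|\mu|\lesssim\sigma^2,\qquad\|V-I\|+\|V^{-1}-I\|\lesssim\sigma .
\]
For fixed $z$, regard $w(d^2)$ as a function $F(u,v)$, and put
\begin{equation}\label{eq:mixed}
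\Delta=F(u,v)-F(0,v)-F(u,0)+F(0,0).
\end{equation}
The gradient $\nabla_uF=2w'(d^2)\{V^{-1}(x-\mu)\}_u$ vanishes unless $d^2<1$. Hence $|\nabla_uF|\lesssim|u|+\sigma$, and similarly for $v$. It follows that
\[
|\Delta|\lesssim\min\{|u|(|u|+\sigma),\,|v|(|v|+\sigma)\}\le(|u|+\sigma)(|v|+\sigma).
\]
Now $F$ vanishes outside $\cA_u\cap\cA_v$. By independence, the last three terms of \eqref{eq:mixed} have expectation zero when multiplied by $\tilde u\tilde v^T$. Therefore
\[
\|E(Fuv^T)\|=\|E(\Delta\tilde u\tilde v^T)\|\lesssim E\{|\tilde u|(|\tilde u|+\sigma)\}\,E\{|\tilde v|(|\tilde v|+\sigma)\}\lesssim\sigma^4 .
\]
By \eqref{eq:stat}, $\sigma^2V_{uv}=E(Fuv^T)-W\mu_u\mu_v^T$, and so $\|V_{uv}\|\lesssim\sigma^2\le b/p$. Finally $\|V_{uz}V_{zv}\|\lesssim\sigma^2$, while $V_{uu\cdot z}$ and $V_{vv\cdot z}$ are at least $I/2$. This gives the bound on $\rho(u,v\mid z)$. \qed

\subsection*{Proof of Corollary~\ref{cor:entries}}

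Apply Theorem~\ref{thm:S} with $q=1$. For the inverse use the identities
\[
(\Gamma^{-1})_{jj}=\{1-\rho(x_j,z)^2\}^{-1},\qquad|(\Gamma^{-1})_{jk}|=\rho(x_j,x_k\mid z)\{(\Gamma^{-1})_{jj}(\Gamma^{-1})_{kk}\}^{1/2},
\]
where in each case $z$ consists of all the other components. \qed

\subsection*{Proof of Theorem~\ref{thm:M}}

Rescaling $w$ or its argument does not change $\Lambda$ or $D$. We may therefore assume that $y=V^{-1/2}(x-\mu)$ satisfies $Ew=1$ and $E(wyy^T)=I$, where a weight without an argument is evaluated at $d^2$. Then $p=E(wd^2)\le\kappa$, and so
\[
\omega:=E\{w/(\tau+d^2)\}\le\Lambda D/p .
\]
The $t_\nu$ functional already has this normalization with $\tau=\nu$, so in that case also $\omega\le1/\nu$. It suffices to prove the bounds with $\varepsilon=\omega$, for small $\omega$. If $w_1=w^{1/2}$, H\"older's inequality gives $Ew_1\ge D^{-1/2}$.

If $\tau<1$, replace $w(s)$ by $w\{\max(s,1)\}$, change $w_1$ accordingly, and replace $\tau$ by $1$. Then \eqref{eq:Mclass} holds with $2\kappa$ and $4\Lambda$. The original weight satisfies $E(w;d^2<1)\le2\omega$. In all cases we thus have $\tau\ge1$ and
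\begin{equation}\label{eq:approx}
\begin{gathered}
1/2\le Ew\le1,\qquad(1-2\omega)I\le E(wyy^T)\le I,\qquad E\{w/(\tau+d^2)\}\le\omega,\\
Ew_1\gtrsim1,\qquad|E(w_1y)|\lesssim\omega^{1/2}.
\end{gathered}
\end{equation}

\emph{Part 1.} Use the coordinates \eqref{eq:coord}, in which $(e,z)$ is an orthogonal transform of $y$, and put the origin of $u$ at a componentwise median. Let $R^2=\tau+r\ge1$ and $M_u(a)=E\min(|u|^2,a^2)$. For all $t$ and $a$, the median property gives $E\min(|u-t|^2,a^2)\ge\min(|t|^2,a^2)/(2q)$. By the triangle inequality the left side is then also $\gtrsim M_u(a)$. Since $w(r+s)\asymp w(r)R^2/(R^2+s)$ and $E(w|e|^2)\le q$, we obtain
\begin{equation}\label{eq:M1}
E[w(r)\{M_u(R)+\min(|\ell|^2,R^2)\}]\lesssim1 .
\end{equation}

Put $T=\omega^{-1/2}$. By \eqref{eq:approx}, both $E(w;\tau+d^2\le T^2/8)$ and $E(w;|e|^2\ge T^2/16)$ are at most $1/8$. Hence $E\{w(r);R\ge T/4\}\ge1/4$, and \eqref{eq:M1} gives $M_u(T)\le16M_u(T/4)\lesssim1$. In particular $P(|u|\le C)\ge1/2$ for some constant $C$, and $\cA=\{|u|\le T\}$ has $P(\cA^c)\lesssim\omega$.

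Let $g$ be either the constant $1$ or $a^Tz$ with $|a|=1$. Where $|\ell|\le R$ we have $E(w\mid z)\gtrsim w(r)$, and elsewhere $g^2\le\min(|\ell|^2,R^2)$. So \eqref{eq:approx} and \eqref{eq:M1} give
\begin{equation}\label{eq:M2}
E\{w(r)g^2\}\lesssim1 .
\end{equation}
In particular $H:=E\{w(r)/R^2\}\lesssim1$.

Now move the origin of $u$ to $E(u\mid\cA)$, which is a bounded shift. Write $u=\tilde u+\hat u$ with $\tilde u=u1_{\cA}$, so that $E\tilde u=0$ and $E|\tilde u|^2\lesssim1$. For $f=w$ or $f=w_1$, the map $e\mapsto f(r+|e|^2)$ has Lipschitz constant $\lesssim f(r)/R$. Subtracting its value at $u=0$ gives $|E\{f(d^2)\tilde u\mid z\}|\lesssim f(r)/R$. The Cauchy--Schwarz inequality, \eqref{eq:M2} and $w\le w(r)$ now give
\begin{align*}
|E(w\tilde ug)|+|E(w_1\tilde u)|&\lesssim H^{1/2},\\
|E(w\hat ug)|+|E(w_1\hat u)|&\lesssim\{E(w|u|^2)P(\cA^c)\}^{1/2}\lesssim\omega^{1/2}(1+|\mu_u|+\|B\|).
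\end{align*}
On the other hand, substituting $u=\mu_u+Bz+e$ and using \eqref{eq:approx},
\begin{align*}
|E(w_1u)-\mu_uEw_1|&\lesssim\omega^{1/2}(1+\|B\|),\\
|E(wu\,a^Tz)-Ba|&\lesssim|\mu_u|+\omega(1+\|B\|).
\end{align*}
For small $\omega$ these four bounds imply $|\mu_u|+\|B\|\lesssim H^{1/2}+\omega^{1/2}$. Since $H\lesssim1$, it follows that $|\ell|\lesssim R$. Thus, given $z$, we have $\tau+d^2\lesssim R^2$ with probability at least $1/2$, and \eqref{eq:approx} improves the bound on $H$ to $H\lesssim\omega$. We conclude that
\[
|\mu_u|+\|B\|+|E(wu)|\lesssim\omega^{1/2}.
\]

\emph{Part 2.} Apply part 1 to $u$ and to $v$, keep the resulting origins and decompositions, normalize the three diagonal blocks of $V$ to identity matrices, and take $\mu_z=0$. Then $|\mu|+\|V^{-1}-I\|\lesssim\omega^{1/2}$. Let $r=|z|^2$ and $R^2=\tau+r$ now refer to the third block. We have $\tau+d^2\asymp R^2+|u|^2+|v|^2$, and each of $u$ and $v$ is bounded by a constant with probability at least $1/2$. So \eqref{eq:approx} gives
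\begin{equation}\label{eq:M3}
E[w(r)\{1+M_u(R)+M_v(R)\}]\lesssim1,\qquad E\{w(r)/R^2\}\lesssim\omega .
\end{equation}
By \eqref{eq:Mclass}, the function $F(u,v)=w(d^2)$ satisfies
\[
|\nabla_uF|\lesssim\frac{w(r)}{R^2}(|u|+\omega^{1/2}R),\qquad|\nabla_uF|\lesssim\frac{w(r)R}{R^2+|v|^2},
\]
and the same bounds with $u$ and $v$ interchanged. The first bound shows that the difference \eqref{eq:mixed} satisfies $|\Delta|\lesssim w(r)R^{-2}(|u||v|+\omega^{1/2}R|u|)$. The second shows that $|F(u,v)-F(0,v)||v|\lesssim w(r)R^{-1}|u|\min(|v|,R)$. Also $F|u||v|\lesssim w(r)\min(|u|,R)\min(|v|,R)$, and $E\min(|\hat v|,a)\lesssim\{\omega M_v(a)\}^{1/2}$ for each $a$, and likewise for $u$. Using independence, \eqref{eq:M3} and the Cauchy--Schwarz inequality, we obtain
\begin{align*}
\|E(F\tilde u\tilde v^T)\|&\lesssim E\{w(r)(R^{-2}+\omega^{1/2}R^{-1})\}\lesssim\omega,\\
\|E(F\tilde u\hat v^T)\|&\lesssim\omega^{1/2}E\{w(r)R^{-1}M_v(R)^{1/2}\}\lesssim\omega,\\
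\|E(F\hat u\hat v^T)\|&\lesssim\omega E\{w(r)M_u(R)^{1/2}M_v(R)^{1/2}\}\lesssim\omega .
\end{align*}
The term $E(F\hat u\tilde v^T)$ is treated like the second. Thus $\|E(wuv^T)\|\lesssim\omega$. The vectors $\mu$, $E(wu)$ and $E(wv)$ have length $\lesssim\omega^{1/2}$, so \eqref{eq:approx} gives $\|V_{uv}\|\lesssim\omega$. The partial version follows as in Theorem~\ref{thm:S}. \qed

\subsection*{Proof of Corollary~\ref{cor:D}}

We use the following result of \citet{RV15}. If $x$ has independent components with $\sup_aP(|x_j-a|\le t)\le\pi$ for all $j$, and $\Pi$ is an orthogonal projection of rank $k$, then $\sup_aP(|\Pi x-a|\le t\sqrt k)\le(C_0\pi)^k$, where $C_0$ is an absolute constant.

It suffices to bound $D$ for large $p$. Let $y=V^{-1/2}(x-\mu)$ and $m=\tau+Ed^2$. Jensen's inequality gives $Ew\ge\kappa/(\Lambda m)$, so we need $E(\tau+d^2)^{-2}\lesssim m^{-2}$. This is clear if $\tau\ge m/2$, so suppose that $\tau<m/2$.

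For a unit vector $a$, the scatter equation gives $E\{(a^Ty)^2/(\tau+d^2)\}\le\Lambda/p$. The cited result with $k=1$ and Chebyshev's inequality show that $(a^Ty)^2\gtrsim E(a^Ty)^2$ with probability at least $3/4$. Also $P(\tau+d^2\le4m)\ge3/4$. Hence $E(a^Ty)^2\lesssim m/p$. Thus $|Ey|^2$ and all eigenvalues of $\cov(y)=V^{-1}$ are $\lesssim m/p$, and $\tr\,V^{-1}\ge m/4$ for large $p$. So $k\gtrsim p$ eigenvalues exceed $m/(8p)$. Projecting on their eigenvectors gives $P(d^2\le tm)\le(Ct^{\alpha/2})^k$. Once $k\alpha\ge6$, this probability is $\lesssim t^3$ for all $t>0$, and therefore $Ed^{-4}\lesssim m^{-2}$. \qed

\subsection*{Proof of Theorem~\ref{thm:sharp}}

Define $r_0\le r_*$ by $K(r_0)=1-b$ and $K(r_*)=1/2$. Then $r_0\ge b/w(0)$. Also $r_*<1/2$, because $K$ is convex and not linear on $[0,1]$. Fix $a>0$ with $1/2<a^2<1-r_*$. Let $\lambda=\theta r_0$, where $\theta$ is a small constant depending only on $K$, and put
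\[
x_j=aJ_j+\zeta_j,\qquad\zeta_j=(1-J_j)\xi_j(r_0/p)^{1/2}.
\]
Here the $J_j$ are Bernoulli variables with mean $\lambda/p$, the $\xi_j$ are symmetric signs, and all are independent. Each value of $x_j$, and hence each hyperplane, has probability less than $1/2$. For every feasible pair, the ellipsoid $\{d^2<1\}$ therefore contains an affinely spanning subset of the finite support. The eigenvalues of $V$ are then bounded below, and an S-solution exists by compactness.

Fix any solution. The symbols $O$ and $o$ refer to $p\to\infty$ with $b$ and $\theta$ fixed, uniformly in the indices and the solution, while $C$ and $\gtrsim$ depend only on $K$. Put $c_j=V_{jj}^{-1/2}$ and $y_j=c_j(x_j-\mu_j)$, so that $d^2=y^T\Gamma^{-1}y$. By Corollary~\ref{cor:entries}, the entries of $\Gamma-I$ and $\Gamma^{-1}-I$ are $O(1/p)$.

\emph{The scales.} Apply Lemma~\ref{lem:one} to $u=c_jx_j$. Its event $\cA$ contains at least two of the three values of $x_j$, so $\mathrm{var}(x_j\mid\cA)$ is at least of order $1/p$. Hence $c_j=O(1)$ and $c_j\mu_j=O(p^{-1/2})$. It follows that $\cA$ contains both small values, and then the lemma gives $c_j\mu_j=O(1/p)$.

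Let $r_p=r_0\sum_jc_j^2/p$. Given that all $J_j$ vanish, a mean and variance calculation in the signs shows that $d^2-r_p\to0$ in probability. Given that only $J_j$ equals $1$, we likewise have $d^2-r_p-c_j^2a^2\to0$. The first event has probability at least $1-\lambda$. Since $EK(d^2)=K(r_0)$, we get $|K(r_p)-K(r_0)|\le\lambda+o(1)$. As $w\ge w(3/4)>0$ on $[0,3/4]$, this gives $|r_p-r_0|\le C\lambda+o(1)$ for small $\theta$. By \eqref{eq:stat}, $p\sigma^2=E\{w(d^2)d^2\}=pE\{w(d^2)y_j^2\}$. Since $w(d^2)y_j^2\le1$, these two expressions give
\[
|p\sigma^2-r_pw(r_p)|\le C\lambda+o(1),\qquad|p\sigma^2-c_j^2r_0w(r_p)|\le C\lambda(1+c_j^2r_0)+o(1).
\]
Thus $|c_j^2-1|\le C\theta+o(1)$. Choose $\theta$ so that, for large $p$, $c_j^2a^2-1/2$ and $1-r_p-c_j^2a^2$ both exceed a positive constant depending only on $K$. If $J_j=J_k=1$ with $j\ne k$, then $d^2\ge(y_j^2+y_k^2)/(1+|\rho_{jk}|)>1$. Writing $w$ for $w(d^2)$, we conclude that
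\[
E(wJ_jJ_k)=0,\qquad E(wJ_j)\asymp\lambda/p .
\]

\emph{The signs are negligible.} Condition on everything except $\xi_j$ and $\xi_k$, and write
\[
d^2=\alpha_0+\alpha_j\xi_j+\alpha_k\xi_k+\alpha_{jk}\xi_j\xi_k .
\]
If $w>0$ for some choice of the two signs, then $|y|=O(1)$ for all four choices. The rows of $\Gamma^{-1}-I$ have length $O(p^{-1/2})$ and $c_j\mu_j=O(1/p)$. Hence $\alpha_j$ and $\alpha_k$ are $O(1/p)$, and $\alpha_{jk}=O(p^{-2})$. Since $w'$ is bounded and uniformly continuous, averaging over the two signs gives
\[
E(w\zeta_j)=O(p^{-3/2}),\qquad E(wJ_k\zeta_j)=O(p^{-5/2}),\qquad E(w\zeta_j\zeta_k)=o(p^{-2}).
\]
By \eqref{eq:stat},
\[
\sigma^2V_{jk}=E(wx_jx_k)-\frac{E(wx_j)E(wx_k)}{W}=-\frac{a^2E(wJ_j)E(wJ_k)}{W}+o(p^{-2}).
\]
Finally $\sigma^2\le b/p$ and $\lambda\gtrsim b$, so $-\rho_{jk}=-c_jc_kV_{jk}\gtrsim b/p$ for large $p$. \qed

\subsection*{Proof of Theorem~\ref{thm:fail}}

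\emph{The $t_\nu$ functional.} For $\nu\ge1$ this functional exists, is unique and is weakly continuous at every law giving each affine subspace of dimension $k<p$ probability less than $(\nu+k)/(\nu+p)$ \citep{KT91,DPS15}.

Let $x_1$ and $x_2$ be independent standard exponential variables. By uniqueness, their bivariate functional has $\mu_1=\mu_2$ and $V_{11}=V_{22}$. If $V_{12}$ were zero, the scatter equation with $y_j=V_{11}^{-1/2}(x_j-\mu_1)$ would give
\[
0=E\frac{y_1y_2}{\nu+y_1^2+y_2^2}=\int_0^\infty e^{-\nu t}\{E(y_1e^{-ty_1^2})\}^2\,dt .
\]
By uniqueness of Laplace transforms $y_1$ would then be symmetric, which is false. So the bivariate pseudo-correlation is some $\rho_*\ne0$.

Add independent components $x_3,\ldots,x_p$, each equal to zero with probability $\theta$ and standard normal otherwise, where $\theta^{p-2}<(\nu+2)/(\nu+p)$. An affine subspace of positive probability contains the $(x_1,x_2)$-plane. If it contains exactly $k<p-2$ other coordinate axes, its probability is $\theta^{p-2-k}$. By convexity in $k$, this is less than $(\nu+2+k)/(\nu+p)$. So the functional exists. By sign symmetry it is block diagonal, and $d^2=d_0^2+r$, where $d_0$ depends on $(x_1,x_2)$ and $r$ vanishes when $x_3=\cdots=x_p=0$. Put
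\[
g(x_1,x_2)=E\{w(d^2)\mid x_1,x_2\}(\nu+d_0^2)/(\nu+2).
\]
Since $Ew=1$ and $E(wd_0^2)=2$, we have $Eg=1$. The estimating equations say that the leading block of $(\mu,V)$ is the bivariate $t_\nu$ functional of the law of $(x_1,x_2)$ reweighted by $g$. Also $g\ge\theta^{p-2}(\nu+p)/(\nu+2)$. As this lower bound increases to $1$, the reweighted law converges in total variation to the original one, and so $\rho_{12}\to\rho_*$.

\emph{A reduction for the MCD and MVE.} Fix a small $\eta>0$, not depending on $p$, with $h<1-\eta^2$. Let $x_1$ and $x_2$ each equal $1$ with probability $\eta$, and $\pm\eta$ with equal probabilities otherwise. Let $x_3,\ldots,x_p$ be symmetric signs, with all components independent. Call this law $P_0$. Obtain $P$ by independently replacing $x_3$ by a large number $M$ with probability $1-h/(1-\eta^2)<1/2$.

No value of any component has probability above $1/2$, so every slab of width less than $2\eta/\sqrt p$ has probability at most $1/2<h$. The eigenvalues of every candidate scatter matrix are therefore bounded below, uniformly in $M$, and solutions exist. The optimal determinant is bounded above, as candidates avoiding $\{x_3=M\}$ show. So the solutions stay bounded as $M\to\infty$. For large $M$ an MVE thus avoids $\{x_3=M\}$, and it is an MVE of $P_0$ with coverage $1-\eta^2$. For the MCD, the optimal laws satisfy $G(x_3=M)\to0$ and $\cov(G)\ge G(x_3\ne M)\,\cov(G\mid x_3\ne M)$. Their limit points are therefore optimal for $P_0$ with coverage $1-\eta^2$, and the leading $2\times2$ blocks converge along with them. It remains to treat $P_0$ with this coverage. Write $z=(x_3,\ldots,x_p)^T$, and call $\{x_1=x_2=1\}$ the corner.

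\emph{The MCD.} The $O$-terms here are uniform in $p$. Write $G=(P_0-Q)/(1-\eta^2)$, where $0\le Q\le P_0$ has mass $\eta^2$. Let $u_1$ and $u_2$ be $x_1$ and $x_2$ standardized under $P_0$. Then $u_j^2=\eta^{-1}+O(1)$ if $x_j=1$, and $u_j^2=O(\eta)$ otherwise. Let $\Sigma$ be the second moment matrix of $(1,u_1,u_2,z)$ under $G$, so that $\det\Sigma$ is proportional to $\det\cov(G)$. Products of two distinct entries of this vector are orthonormal under $P_0$. By Bessel's inequality, the squares of the off-diagonal entries of $\Sigma$ sum to $O(\eta^2)$. The diagonal entries equal $1$, except for two which are $1-\int u_j^2\,dQ+O(\eta^2)=1+O(\eta)$. Hence
\[
\log\det\Sigma=\tr(\Sigma-I)+O(\eta^2)=-\{Q(x_1=1)+Q(x_2=1)\}/\eta+O(\eta^2).
\]
Removing exactly the corner gives $-2\eta+O(\eta^2)$. So an optimal $Q$ puts mass $\eta^2-O(\eta^3)$ on the corner. It follows that $\rho_{12}=-\eta+O(\eta^2)$.

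\emph{The MVE.} Any set containing more than a fraction $323/324$ of the sign vectors $z$ supports a law with mean zero and covariance matrix $I$. This observation, and the following argument, are in essence due to \citet{AH11}. If the claim failed, separation would give a polynomial $f$ of degree at most two with mean zero that is positive on the set. The inequality $Ef^4\le81(Ef^2)^2$ of \citet{Bo70} and H\"older's inequality give $E\max(-f,0)\ge(Ef^2)^{1/2}/18$. Thus $P(f<0)\ge1/324$, a contradiction.

The smallest ellipse containing the eight non-corner values of $(x_1,x_2)$ has the form $\{t:(t-m)^TS^{-1}(t-m)\le2\}$, where $m$ and $S$ are the mean and covariance matrix of a law on those values \citep{Jo48}. Put $V_0=\mathrm{diag}(S,I)$. An ellipsoid $\{d^2\le p\}$ with probability at least $1-\eta^2$ covers a fraction at least $1-3\eta$ of the sign vectors over each of the eight values. It therefore supports a law with covariance matrix $V_0$. Hence $\tr(V^{-1}V_0)\le p$, and so $\det V\ge\det V_0$, with equality only if $V=V_0$. The ellipsoid with center $(m,0)$ and matrix $V_0$ covers every point outside the corner, so the MVE scatter is $V_0$. As $\eta\to0$ the eight values tend to $(0,0)$, $(1,0)$ and $(0,1)$, the triangle in the bivariate example of \citet{NT15}. Thus $\rho_{12}$, which does not depend on $p$, tends to $-1/2$. \qed

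\subsection*{Proofs of Corollaries~\ref{cor:ica}, \ref{cor:reg} and~\ref{cor:graph}}

Corollaries~\ref{cor:ica} and~\ref{cor:graph} are trivial when $b/p$ is bounded away from zero, so we assume throughout that it is small.

For Corollary~\ref{cor:ica}, equivariance shows that $\Gamma=A^{-1}VA^{-T}$ is the scatter matrix of a $K$-fit for $s$. The matrix $O=\Gamma^{-1/2}A^{-1}V^{1/2}$ is orthogonal, and $OV^{-1/2}A=\Gamma^{-1/2}$. By Corollary~\ref{cor:entries}, $\|\Gamma^{-1/2}-I\|_F\le\|\Gamma^{-1}-I\|_F\lesssim b$.

For Corollary~\ref{cor:reg}, transform the fit to the coordinates $(x,\epsilon)$. Then $\mathcal{B}_V-\mathcal{B}=V_{xx}^{-1}V_{x\epsilon}$ and $V_{yy\cdot x}=V_{\epsilon\epsilon\cdot x}$. The displayed norm equals $\rho/(1-\rho^2)^{1/2}$ with $\rho=\rho(\epsilon,x)$, so part 1 of Theorem~\ref{thm:S} applies. The $j$th row of $V_{xx}^{-1}V_{x\epsilon}$ is $V_{jj\cdot z}^{-1}V_{j\epsilon\cdot z}$, where $z$ contains the other regressors. Part 1 gives $V_{jj\cdot z}\ge V_{jj}/2$ and $V_{\epsilon\epsilon\cdot x}\ge V_{\epsilon\epsilon}/2$, and part 2 then gives the second claim.

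For Corollary~\ref{cor:graph}, write the scatter matrix of the fit for $\epsilon=(I-B)x$ as $S\Gamma S$, with $S$ diagonal and $\Gamma$ its pseudo-correlation matrix. Let $a_j$ be the $j$th column of $S^{-1}(I-B)$, so that $(V^{-1})_{jk}=a_j^T\Gamma^{-1}a_k$. The vector $a_j$ is supported on $j$ and its children, and so $a_j$ and $a_k$ have disjoint supports. By Corollary~\ref{cor:entries},
\[
|(V^{-1})_{jk}|\lesssim(b/p)\{(1+n_j)(1+n_k)\}^{1/2}|a_j||a_k|,\qquad(V^{-1})_{jj}\ge|a_j|^2/\|\Gamma\|\gtrsim|a_j|^2 .
\]
Dividing gives the result. \qed

\end{document}
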